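# ON THE GRAVES THEOREM WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 46A16, 46A30, 47J07, 54C60, 54C65

Fix a real quasi-Banach space $Y$, and consider all continuously differentiable maps from quasi-Banach spaces into $Y$ whose derivative at a given point is onto. We prove that all of them are open at that point if and only if $Y$ is locally convex modulo a finite dimensional subspace. All are metrically regular if and only if $Y$ is locally convex, and all have continuous local right inverses if and only if $Y$ is finite dimensional. The Bartle–Graves theorem fails for every bounded linear surjection of $\ell_r$, $0<r<1$, onto an infinite dimensional Banach space. For $0<p<1$, the inverse function theorem for $C^1$ maps holds in $\ell_p$ and in $L_p$, and fails in $c_0(\ell_p)$.

## 0. INTRODUCTION

A continuously differentiable map between Banach spaces whose derivative at a point is onto has three basic properties. It is open at that point, it is metrically regular around it (Graves [11]; see the survey [13]), and it has a continuous local right inverse (Bartle and Graves [4]; see [8] for multifunctions). Jourani [14] carried metric regularity over to linear spaces with a translation invariant distance and to nonlinear rates $\delta$. For this he replaced continuity of the derivative by a strict differentiability condition, which is a uniform estimate on increments. Metric estimates are also assumed in Glöckner's theorems for Fréchet spaces [10].

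In Banach spaces such estimates come from the mean value inequality. Without local convexity a curve with zero derivative need not be constant [15], and the mean value inequality for curves characterises local convexity among quasi-Banach spaces ([1]; see [2, 3] for later work). So the usual proof of Graves' theorem breaks down, but this does not tell us whether the theorem does. As for right inverses, Michael [19] showed that a continuous linear surjection between complete linear metric spaces has a continuous one if its kernel is locally convex. Cauty's example [5] shows that extension and selection theory can fail in general linear metric spaces (see [7]). We know of no earlier counterexample to the Bartle–Graves theorem between quasi-Banach spaces, and of no description of the spaces in which Graves' theorem holds.

Here we find, for each of the three properties, exactly which quasi-Banach target spaces have it when the domain is an arbitrary quasi-Banach space (Theorem 1.3). The three answers are different. In particular, openness survives in some spaces which are not locally convex, whereas regularity does not, whatever rate $\delta$ is allowed. Section 2 treats domains with the same exponent as the target, and the inverse function theorem.

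All spaces are real. For $0<p\leqslant1$, a *$p$-Banach space* is a linear space with a homogeneous quasi-norm such that
$$d(y,y')=\|y-y'\|^p$$
is a complete distance. These spaces are among those of [14]. Every quasi-Banach space is a $p$-Banach space for some $p$ after an equivalent renorming, and then also for every smaller exponent. The open mapping theorem holds in these spaces (see [16]). We write $\operatorname{dist}$ for distances measured by the quasi-norm itself, and we set
$$\|y\|_*=\inf\Big\{\sum_{i=1}^m\|y_i\| : y=\sum_{i=1}^m y_i\Big\}.$$
This is a seminorm dominated by $\|\cdot\|$. The two are equivalent exactly when the space is locally convex. A map is *of class $C^1$* if it is Fréchet differentiable and its derivative is continuous for the operator quasi-norm.

**DEFINITION 0.1:** A *Graves map into $Y$* is a $C^1$ map $f$ from an open neighbourhood of $0$ in a quasi-Banach space $X$ into $Y$, with $f(0)=0$ and $Df(0)$ onto. It is *strictly differentiable at $0$* if
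$$f(x)-f(x')-Df(0)(x-x')=o(\|x-x'\|)\quad\text{as }x,x'\to0.$$

**REMARK.** If $Y$ is locally convex, every Graves map into $Y$ is strictly differentiable at $0$. Indeed, the mean value inequality applies on segments, and a segment joining two points of a small ball stays in a ball of comparable radius.

## 1. THE MAIN RESULT

The first two definitions are adapted from [14]. A *gauge* is an increasing homeomorphism of $[0,\infty)$.

**DEFINITION 1.1:** A Graves map $f$ is *$\delta$-regular*, for a gauge $\delta$, if there is $K$ such that
$$\operatorname{dist}(x,f^{-1}(y))\leqslant K\delta^{-1}(\|y-f(x)\|)$$
for all $x$ and $y$ near $0$. It is *metrically regular* if this holds with $\delta(t)=t$.

**DEFINITION 1.2:** A Graves map $f$ is *nicely invertible* if there is $K$ such that each $y$ near $0$ has a preimage $x$ with $\|x\|\leqslant K\|y\|$. It is *open at $0$* if it maps neighbourhoods of $0$ onto neighbourhoods of $0$. A *local right inverse* is a map $\sigma$ defined near $0\in Y$ with $\sigma(0)=0$ and $f\circ\sigma=\mathrm{id}$.

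**THEOREM 1.3.** *Let $Y$ be a quasi-Banach space.*

(a) *Every Graves map into $Y$ is open at $0$ if and only if $Y/F$ is locally convex for some finite dimensional subspace $F$. In that case every Graves map into $Y$ is nicely invertible.*

(b) *Every Graves map into $Y$ is $\delta$-regular for some gauge $\delta$, which may depend on the map, if and only if $Y$ is locally convex. In that case every Graves map into $Y$ is metrically regular.*

(c) *Every Graves map into $Y$ has a continuous local right inverse if and only if $Y$ is finite dimensional.*

*If $Y$ is a $p$-Banach space and $0<r<p$, the counterexamples can all be defined on the open unit ball of a space $\ell_r(\Gamma)$, with $\Gamma$ countable when $Y$ is separable.*

We need several lemmas. The first is the convergence procedure of [11, 14] with a finite dimensional parameter.

**LEMMA 1.4.** *Let $h$ be a Graves map from $X$ into $Z$ which is strictly differentiable at $0$, and let $m\geqslant0$ be an integer. There are $K,a>0$ with the following property. Let $D$ be a compact metric space of covering dimension at most $m$, let $\xi_0\colon D\to X$ be continuous with $\sup\|\xi_0\|\leqslant a$, and let $z\in Z$ with $\|z\|\leqslant a$. Then there is a continuous $\xi\colon D\to X$ with*
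$$h\circ\xi\equiv z,\qquad \sup\|\xi-\xi_0\|\leqslant K\sup\|z-h\circ\xi_0\|.$$

PROOF: We may suppose that $X$ and $Z$ are $p$-Banach spaces for the same $p$. Put $B=Dh(0)$. Each $z'\in Z$ has a $B$-preimage of quasi-norm at most $K_0\|z'\|$.

Given a continuous $\zeta\colon D\to Z$, take a finite partition of unity $(\lambda_i)$ with at most $m+1$ members nonzero at any point. Pick $v_i$ in the support of $\lambda_i$, and such a preimage $x_i$ of $\zeta(v_i)$. If the supports are small enough, $\eta=\sum\lambda_ix_i$ satisfies
$$\sup\|\eta\|^p\leqslant K_1\sup\|\zeta\|^p,\qquad \sup\|B\eta-\zeta\|^p\leqslant\tfrac14\sup\|\zeta\|^p,$$
where $K_1=(m+1)K_0^p$.

On some ball about $0$ we have $\|h(x)-h(x')-B(x-x')\|^p\leqslant\|x-x'\|^p/(4K_1)$. Put $\zeta_j=z-h\circ\xi_j$, let $\eta_j$ correspond to $\zeta_j$ as above, and put $\xi_{j+1}=\xi_j+\eta_j$. As long as the values stay in this ball, $\sup\|\zeta_{j+1}\|^p\leqslant\frac12\sup\|\zeta_j\|^p$. Hence
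$$\sum_j\sup\|\eta_j\|^p\leqslant2K_1\sup\|\zeta_0\|^p.$$
For small $a$ this bound keeps all the $\xi_j$ in the ball, and they converge uniformly to the required map. ∎

From now on $Y$ is a $p$-Banach space. The next lemma is a form of the usual device for defeating the mean value inequality (compare [1, 2, 15]).

**LEMMA 1.5.** *If $\|w\|_*<\eta$ and $\tau>0$, there is a smooth curve $\gamma\colon\mathbb R\to Y$, with values in a finite dimensional subspace, such that $\gamma(0)=0$, $\gamma(1)=w$, $\|\gamma'\|\leqslant\eta$ and $\|\gamma(t)-tw\|\leqslant\tau$ for all $t$.*

PROOF: We may suppose $w\neq0$. Write $w=\sum v_i$ with $v_i\ne0$ and $l=\sum\|v_i\|<\eta$. Divide $[0,1]$ into intervals of lengths $\|v_i\|/l$. In the interior of the $i$-th interval choose a smooth, compactly supported $\beta_i$ with integral $1$ and $0\leqslant\beta_i\leqslant\eta/\|v_i\|$. Let $\gamma_1$ be the primitive, vanishing at $0$, of the $1$-periodic extension of $\sum\beta_iv_i$. Then $\|\gamma_1'\|\leqslant\eta$, and $\gamma_1(t)-tw$ is $1$-periodic. Take $\gamma(t)=\gamma_1(Mt)/M$ with $M$ a large integer. ∎

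**LEMMA 1.6.** *Suppose that no quotient of $Y$ by a finite dimensional subspace is locally convex. Then for every finite dimensional subspace $E$ and every $\eta>0$ there is $w$ with $\|w\|\leqslant1$, $\|w\|_*<\eta$ and $d(w,E)\geqslant1/6$.*

PROOF: Suppose that this fails for some $E$ and $\eta$. Let $(u_j)$ be a sequence of $d$-diameter at most $a$, where $a>0$, with $\|u_j\|_*\to0$. For $i$ large and $j\geqslant i$, the vectors $a^{-1/p}(u_j-u_i)$ lie within $d$-distance $1/6$ of points $e_j\in E$. The $e_j$ are bounded, so a subsequence of them has $d$-diameter at most $1/6$. Hence $(u_j)$ has a subsequence of $d$-diameter at most $a/2$.

By repetition and a diagonal argument, every bounded sequence with $\|u_j\|_*\to0$ has a convergent subsequence. Its limit lies in the closed subspace $N=\{y:\|y\|_*=0\}$. In particular the unit ball of $N$ is compact, so $\dim N<\infty$.

There is also $C$ such that $\operatorname{dist}(y,N)\leqslant C\|y\|_*$ for all $y$. Otherwise we could find $u_j$ with $\operatorname{dist}(u_j,N)=1$ and $\|u_j\|_*\to0$, and make them bounded by subtracting elements of $N$. A subsequence would then converge to a point of $N$, which is impossible. Since $\|y\|_*\leqslant\operatorname{dist}(y,N)$, the space $Y/N$ is normable, contrary to the hypothesis. ∎

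The following construction is modelled on Lin and Sternfeld [18]. A *modulus* is a nondecreasing function on $[0,\infty)$ which tends to $0$ at $0$. A function $\rho$ on $Y$ *has modulus $\omega$* if $|\rho(u)-\rho(u')|\leqslant\omega(d(u,u'))$ for all $u,u'$.

**LEMMA 1.7.** *There are $c\in(0,1]$ and a modulus $\omega$ such that the following holds for every sequence $(w_i)_{i\geqslant1}$ in $Y$ with $\|w_i\|\leqslant1$ and $d(w_i,\operatorname{span}\{w_j:j<i\})\geqslant1/6$. There are functions $\rho_i\colon Y\to[0,1]$ with modulus $\omega$, at most two of them nonzero at any point and all of them zero when $\|u\|^p\geqslant4$, such that*
$$d\Big(u,\sum_i\rho_i(u)w_i\Big)\geqslant c\qquad\text{for all }u\in Y.$$

PROOF: Let $\Delta\subset\ell_\infty$ be the set of nonnegative sequences with sum at most $1$ which are supported on two consecutive indices. Let $\pi\colon[1,\infty)\to\Delta$ interpolate the unit vectors linearly, with $\pi(i)=e_i$. The points of $\Delta$ are the $\lambda\pi(t)$ with $0\leqslant\lambda\leqslant1$ and $t\geqslant1$. The sum $\lambda$ is Lipschitz on $\Delta$. The parameter $t$ is uniformly continuous on each set $\{\lambda\geqslant\lambda_0\}$, $\lambda_0>0$, because close points of this set have intersecting supports.

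*Step 1: a self-map of $\Delta$.* Let $\kappa(t)$ be $0$ for $t\leqslant3/2$, $1$ for $t\geqslant2$, and affine in between. Put $\Phi(\lambda\pi(t))=\Lambda\pi(T)$, where
$$(\Lambda,T)=\begin{cases}\big(1-4\lambda\kappa(t),\ 1\big)&0\leqslant\lambda\leqslant1/4,\\ \big(1-(2-4\lambda)\kappa(t),\ \max(1,t-1)\big)&1/4\leqslant\lambda\leqslant1/2,\\ \big(1,\ \max(1,t+4\lambda-3)\big)&1/2\leqslant\lambda\leqslant1.\end{cases}$$
The values of $\Phi$ agree at $\lambda=1/4$ and at $\lambda=1/2$. Moreover $\Phi$ is Lipschitz in $(\lambda,t)$, and lies within $4\lambda$ of $e_1$ when $\lambda\leqslant1/4$. So $\Phi\colon\Delta\to\Delta$ is well defined and uniformly continuous. We claim that
$$\inf_{a\in\Delta}\|\Phi(a)-a\|_\infty>0.\tag{1.7.1}$$

Along a sequence violating this, $\Lambda-\lambda\to0$. As $\Lambda\geqslant1-4\lambda$, we get $\liminf\lambda\geqslant1/5$, and so $T-t\to0$. If $\lambda\geqslant1/2$ along a subsequence, then $\Lambda=1$, so $\lambda\to1$ and $T-t\to1$, which is impossible. If $\lambda\leqslant1/2$ along a subsequence, then $T\leqslant\max(1,t-1)$ forces $t\to1$. Eventually $\kappa(t)=0$ and $\Lambda=1$, which is again impossible.

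*Step 2: a map from $Y$ onto $\Delta$.* Let $v=\sum a_iw_i$ be a finite sum with last nonzero coefficient $a_m$. Then $|a_m|^p\leqslant6\|v\|^p$ and $\|v-a_mw_m\|^p\leqslant7\|v\|^p$. Put $Ja=\sum a_iw_i$. A difference of two points of $\Delta$ has at most four nonzero terms, so
$$\|a-a'\|_\infty\leqslant\|a-a'\|_\infty^p\leqslant7^4d(Ja,Ja')\qquad(a,a'\in\Delta).$$
The functions
$$b_i(u)=\min\Big(1,\ \inf_{a\in\Delta}\big[a_i+7^4d(u,Ja)\big]\Big)$$
therefore define a $7^4$-Lipschitz map $b\colon(Y,d)\to[0,1]^{\mathbb N}\subset\ell_\infty$ with $b(Ja)=a$ for $a\in\Delta$.

For $a\in[0,1]^{\mathbb N}$ put $\mu(a)=\inf_n\sup_{i\ne n,n+1}a_i$ and $a'_i=(a_i-\mu(a))_+$. Any two distinct indices in the support of $a'$ are consecutive. Thus $R(a)=a'/\max(1,\sum a_i')$ is a Lipschitz retraction of $[0,1]^{\mathbb N}$ onto $\Delta$.

*Step 3.* The map $\rho=\Phi\circ R\circ b$ has a modulus $\omega_0$ independent of $(w_i)$. For $a=\rho(u)$ we have $\rho(Ja)=\Phi(a)$, so
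$$\|\Phi(a)-a\|_\infty\leqslant\omega_0\big(d(J\rho(u),u)\big).$$
By (1.7.1), $d(J\rho(u),u)\geqslant c$ for some $c\in(0,1]$ independent of $u$ and of $(w_i)$.

Finally multiply $\rho(u)$ by a fixed Lipschitz function of $\|u\|^p$ with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Since $\|Ja\|^p\leqslant2$ on $\Delta$, the inequality persists. ∎

We now fix the domain of the counterexamples. Suppose $\dim Y=\infty$, let $0<r<p$, and let $\Gamma$ be a dense subset of the unit sphere of $Y$. Put $X=\ell_r(\Gamma)$, let $U$ be its open unit ball, and define
$$Qx=\sum_{v\in\Gamma}x(v)\,v.$$
Then $\|Q\|\leqslant1$, and $Q$ is onto by successive approximation. For $x,x'\in U$,
$$d(Qx,Qx')\leqslant\sum_v|x(v)-x'(v)|^p\leqslant2\|x-x'\|_2^{\,p-r}.\tag{1.8.1}$$

**LEMMA 1.8.** *Given a modulus $\omega$ and $\tau\in(0,1)$, there is $L$ with the following property. For each $\rho\colon Y\to[0,1]$ with modulus $\omega$ there is a $C^1$ function $\chi\colon U\to[0,1]$ with $\|D\chi\|\leqslant L$ and $|\chi-\rho\circ Q|\leqslant\tau$, such that $\chi(x)=0$ if $\rho(Qx)\leqslant\tau/4$ and $\chi(x)=1$ if $\rho(Qx)=1$.*

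PROOF: Choose $t>0$ with $\omega(2t^{p-r})\leqslant\tau/16$. The function
$$h(\xi)=\min\Big(1,\ \inf_{x\in U}\big[\rho(Qx)+\|\xi-x\|_2/t\big]\Big)$$
is $(1/t)$-Lipschitz on $\ell_2(\Gamma)$. By (1.8.1) it is within $\tau/16$ of $\rho\circ Q$ on $U$.

By the theorem of Lasry and Lions [17], a bounded Lipschitz function on a Hilbert space is a uniform limit of $C^1$ functions with no larger Lipschitz constant. Take such a function $\tilde h$ within $\tau/16$ of $h$. Fix a smooth $\theta\colon\mathbb R\to[0,1]$, depending only on $\tau$, which is $0$ on $(-\infty,3\tau/8]$, is $1$ on $[1-3\tau/8,\infty)$, and is within $\tau/2$ of the identity on $[0,1]$. Then $\chi=\theta\circ\tilde h|_U$ has the required properties, since $\|\cdot\|_2\leqslant\|\cdot\|_r$. ∎

By Riesz's lemma we can choose $z_{k,n}\in Y$, $k,n\geqslant1$, with $\|z_{k,n}\|^p=4^{-k}$ and $d(z_{k,n},z_{k,m})\geqslant4^{-k}$ for $n\ne m$. Let $B_{k,n}$ be the open $d$-ball with centre $z_{k,n}$ and radius $4^{-k}/8$. Define $s_k$ by $s_k^p=4^{-k}/(56k)$.

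**LEMMA 1.9.** *Let $g_{k,n}\colon U\to Y$ be $C^1$ maps such that*
$$\|Dg_{k,n}\|\leqslant1/k,\qquad\|g_{k,n}\|^p\leqslant3s_k^p,\qquad g_{k,n}(x)=0\ \text{ if }\ d(Qx,z_{k,n})\geqslant4s_k^p.\tag{1.9.1}$$
*Then $f=Q-\sum g_{k,n}$ is a Graves map with $Df(0)=Q$. If $Qx$ or $f(x)$ lies in $B_{k,n}$, then $f(x)=Qx-g_{k,n}(x)$.*

PROOF: The balls $B_{k,n}$ are disjoint and form a locally finite family in $Y\setminus\{0\}$. If $g_{k,n}(x)\ne0$, both $Qx$ and $Qx-g_{k,n}(x)$ lie in $B_{k,n}$, because $7s_k^p\leqslant4^{-k}/8$. So at most one term of $g=\sum g_{k,n}$ is nonzero at each point, and the last assertion follows.

Where $Qx\ne0$ the sum is locally finite, so $g$ is $C^1$ there. At such a point $g$ and $Dg$ vanish unless $Qx$ lies in some $B_{k,n}$. In that case $\|g(x)\|^p\leqslant\|Qx\|^p/k$ and $\|Dg(x)\|\leqslant1/k$, and $k\to\infty$ as $Qx\to0$. Hence at each point of $U\cap\ker Q$ the map $g$ vanishes, has derivative $0$, and $Dg$ is continuous. ∎

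For part (c) we prove more than is needed. The Borsuk–Ulam theorem is used here as in the theory of nonlinear widths [6].

**PROPOSITION 1.10.** *Let $0<r<p\leqslant1$, let $Y$ be an infinite dimensional $p$-Banach space, and let $\Gamma$ be any set. No locally Lipschitz map $f$ from an open subset of $\ell_r(\Gamma)$ into $Y$ has a continuous right inverse on a nonempty open subset of $Y$.*

PROOF: Suppose that $\sigma$ is one. After translations, $\sigma$ is defined near $0$ and $\sigma(0)=0$. Choose $R$ so that $\|f(x)-f(x')\|\leqslant L\|x-x'\|$ on the closed ball $B$ of radius $R$ about $0$. Choose $s>0$ so that $\sigma(y)\in B$ for $\|y\|\leqslant s$. For $\tau>0$ define a continuous map $T\colon B\to B$ by
$$(Tx)(v)=\operatorname{sign}(x(v))\,(|x(v)|-\tau)_+.$$
We can pass from $x$ to $Tx$ inside $B$ by changing one coordinate at a time. This gives
$$d(f(x),f(Tx))\leqslant L^p\sum_v\min(|x(v)|,\tau)^p\leqslant L^p\tau^{p-r}R^r.$$
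Fix $\tau$ so that the right side is less than $s^p/2$. Each $Tx$ has at most $k$ nonzero coordinates, where $k\geqslant(R/\tau)^r$ is a fixed integer.

Let $S$ be the sphere of radius $s$ in a subspace of $Y$ of dimension $2k+1$. As $\sigma(S)$ is compact, the vectors $T\sigma(y)$, $y\in S$, are all supported in one finite set $\Gamma_0$. A Vandermonde matrix $M\colon\mathbb R^{\Gamma_0}\to\mathbb R^{2k}$ with distinct nodes is injective on the vectors with at most $k$ nonzero coordinates. The Borsuk–Ulam theorem, applied to $MT\sigma$, therefore gives $y\in S$ with $T\sigma(y)=T\sigma(-y)$. Both $y$ and $-y$ are at $d$-distance less than $s^p/2$ from $f(T\sigma(y))$. Hence $2^ps^p=d(y,-y)<s^p$, a contradiction. ∎

PROOF OF THEOREM 1.3: *Sufficiency in* (b) *and* (c). If $Y$ is locally convex, every Graves map is strictly differentiable at $0$. Lemma 1.4, with $D$ a single point, then gives metric regularity. If $\dim Y<\infty$, restrict $f$ to a subspace on which $Df(0)$ is bijective and apply the classical inverse function theorem.

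*Sufficiency in* (a). We combine Lemma 1.4 with Brouwer's theorem, the latter in the manner of Halkin [12]. Let $P\colon Y\to Y/F$ be the quotient map, where $Y/F$ is locally convex and $m=\dim F<\infty$. Let $f$ be a Graves map, put $A=Df(0)$, and choose a linear map $R\colon F\to X$ with $AR=\mathrm{id}_F$. The Graves map $h=P\circ f$ is strictly differentiable at $0$.

Let $y\neq0$ be small and put $s=\|y\|$. Choose $x_y$ with $Ax_y=y$ and $\|x_y\|=O(s)$. Let $D$ be the ball of radius $s$ for a fixed Euclidean norm on $F$, and put $\xi_0(v)=x_y+Rv$ for $v\in D$. All estimates below are uniform in $v$, as $s\to0$.

We have $\xi_0=O(s)$ and $PA\xi_0=Py$, so $Py-h\circ\xi_0=o(s)$. Lemma 1.4 gives a continuous $\xi$ on $D$ with $Pf(\xi(v))=Py$ and $\xi-\xi_0=o(s)$. The continuous map
$$v\longmapsto v+y-f(\xi(v))=A\big(\xi_0(v)-\xi(v)\big)+\big(A\xi(v)-f(\xi(v))\big)$$
takes its values in $F$ and is $o(s)$. For small $s$ it therefore maps $D$ into $D$, and has a fixed point $v$. Then $f(\xi(v))=y$ and $\|\xi(v)\|=O(\|y\|)$. So $f$ is nicely invertible, and in particular open at $0$.

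*Necessity in* (a). Assume the hypothesis of Lemma 1.6. Fix $k$ and $n$, and write $z=z_{k,n}$, $s=s_k$ and $u(x)=(Qx-z)/s$. We construct $g=g_{k,n}$ satisfying (1.9.1) and
$$Qx-g(x)\ne z\qquad\text{for all }x\in U.\tag{1.3.1}$$

The order of the choices matters. Take $c$ and $\omega$ from Lemma 1.7, and $\tau\in(0,1)$ with $4\tau^p<c$. Let $L$ be given by Lemma 1.8 for $\tau$ and the modulus $t\mapsto\omega(t/s^p)$. Choose $\eta>0$ with $2^{1/p}sL\eta\leqslant1/k$. Only now use Lemma 1.6 to choose, one after another, vectors $w_i$ as in Lemma 1.7 with $\|w_i\|_*<\eta$.

Let $\rho_i$ be the functions of Lemma 1.7. Let $\chi_i$ be given by Lemma 1.8 for the functions $y\mapsto\rho_i((y-z)/s)$, and $\gamma_i$ by Lemma 1.5 for $w_i$, $\eta$ and $\tau$. Put
$$g=s\sum_i\gamma_i\circ\chi_i.$$
The $\rho_i$ have a common modulus. So each $x\in U$ has a neighbourhood on which $\chi_i=0$ for all $i$ with $\rho_i(u(x))=0$. Locally, then, the sum has at most two terms. Thus $g$ is $C^1$, $\|Dg\|^p\leqslant2(sL\eta)^p\leqslant k^{-p}$, and
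$$d\Big(g(x)/s,\ \sum_i\rho_i(u(x))w_i\Big)\leqslant4\tau^p<c.$$
It follows that $\|g\|^p\leqslant3s^p$ and, by Lemma 1.7, that $g(x)/s\ne u(x)$. This is (1.3.1). Also $g(x)=0$ when $\|u(x)\|^p\geqslant4$, so (1.9.1) holds.

The Graves map $f$ of Lemma 1.9 omits every $z_{k,n}$. Since $z_{k,1}\to0$, it is not open at $0$.

*Necessity in* (b). Suppose that $Y$ is not locally convex. Keep the notation $z$, $s$, $u(x)$, and put $\beta=1/n$. Let $\rho(y)$ be a continuous function of $\|y-z\|/s$, with values in $[0,1]$, which is $0$ at $0$, is $1$ on $[\beta/2,1]$, and is $0$ on $[4^{1/p},\infty)$. It is uniformly continuous on $Y$, so Lemma 1.8 with $\tau=1/2$ gives $\chi$ and $L$.

Choose a unit vector $w$ with $\|w\|_*<1/(ksL)$. By Lemma 1.5 there is a curve $\gamma$ with $\gamma(0)=0$, $\gamma(1)=w$,
$$\|\gamma'\|\leqslant1/(ksL),\qquad d(\gamma(t),tw)\leqslant\beta^p-(\beta/2)^p.$$
The map $g_{k,n}=s\,\gamma\circ\chi$ satisfies (1.9.1). Let $f$ be the Graves map of Lemma 1.9, and put $y_{k,n}=z+\beta sw\in B_{k,n}$.

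If $f(x)=y_{k,n}$, then $u(x)=\beta w+\gamma(\chi(x))$, and so $\|u(x)\|\geqslant\beta/2$. If also $\|u(x)\|\leqslant1$, then $\chi(x)=1$ and $u(x)=(1+\beta)w$, which is absurd. Hence every preimage $x$ of $y_{k,n}$ satisfies $\|Qx-z_{k,n}\|>s_k$.

Choose $x_{k,n}$ with $Qx_{k,n}=z_{k,n}$ and $\|x_{k,n}\|=O(4^{-k/p})$, uniformly in $n$. For large $k$ these points lie in $U$, and $f(x_{k,n})=z_{k,n}$. As $\|Q\|\leqslant1$, we obtain
$$\operatorname{dist}\big(x_{k,n},f^{-1}(y_{k,n})\big)\geqslant s_k,\qquad\|y_{k,n}-f(x_{k,n})\|=s_k/n.$$
Both $x_{k,n}$ and $y_{k,n}$ tend to $0$ as $k\to\infty$, uniformly in $n$. If $f$ were $\delta$-regular, we would have $s_k\leqslant K\delta^{-1}(s_k/n)$ for some large $k$ and all $n$. This is impossible.

*Necessity in* (c). If $\dim Y=\infty$, apply Proposition 1.10 to $Q|_U$. ∎

**REMARKS.** (1) The classes in (a) and (b) are different. Ribe [20] constructed a quasi-Banach space which is not locally convex but has a one dimensional subspace with quotient $\ell_1$. Every Graves map into this space is nicely invertible, yet some are not $\delta$-regular for any $\delta$.

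(2) If the dual of $Y$ separates points, finite dimensional subspaces are complemented, and the conditions in (a) and (b) coincide. Thus (a) gives non-open Graves maps into $\ell_p$ for $p<1$. It also gives them for $L_p=L_p[0,1]$, whose quotients have trivial dual.

(3) For $Y=L_p$, $p<1$, no amount of smoothness helps. Given $w$, choose $a(t)$ with $\int_0^{a(t)}|w|^p=t\|w\|^p$. In Lemma 1.5 use instead the curve $\gamma_1(t)=w1_{[0,a(t)]}$, $0\leqslant t\leqslant1$, extended by $\gamma_1(t+1)=\gamma_1(t)+w$. Its derivative is zero, so the counterexamples in (a) and (b) then satisfy $Df(x)=Q$ for every $x\in U$.

**COROLLARY 1.11.** *Let $0<r<1$ and let $Y$ be an infinite dimensional separable Banach space. There are bounded linear surjections $\ell_r\to Y$, and they are metrically regular. However, no $C^1$ map from an open subset of $\ell_r$ into $Y$ has a continuous right inverse on a nonempty open set.*

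PROOF: The first assertion follows from the construction of $Q$ and the open mapping theorem. A $C^1$ map into a Banach space is locally Lipschitz, so Proposition 1.10 applies with $p=1$. ∎

## 2. DOMAINS WITH THE SAME EXPONENT

The condition $r<p$ in Theorem 1.3 cannot be relaxed to $r=p$, as (i) and (ii) below show. A *local diffeomorphism* is a $C^1$ bijection between open neighbourhoods of $0$ with a $C^1$ inverse.

**THEOREM 2.1.** *Let $0<p<1$.*

(i) *Every Graves map from a $p$-Banach space into $L_p$ is metrically regular. If the domain is $L_p$ and $Df(0)$ is invertible, $f$ restricts to a local diffeomorphism.*

(ii) *Every Graves map from a $p$-Banach space into $\ell_p$ has a $C^1$ local right inverse. If the domain is $\ell_p$ and $Df(0)$ is invertible, $f$ restricts to a local diffeomorphism.*

(iii) *Let $Y$ be a $p$-Banach space which is not locally convex and has a nonzero continuous linear functional, for instance $\ell_p$. For each gauge $\delta$ there is a Graves map $f\colon Y\to Y$ with $Df(0)=I$ which is not $\delta$-regular.*

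(iv) *There is a Graves map $f\colon c_0(\ell_p)\to c_0(\ell_p)$ with $Df(0)=I$ which is not open at $0$.*

PROOF: (i) Put $A=Df(0)$. Choose $K$ so that each $v\in L_p$ has an $A$-preimage $h$ with $\|h\|^p\leqslant K\|v\|^p$. Let $B$ be a closed ball about $0$ on which $\|Df-A\|^p<1/(2K)$.

For $x$ and $y$ near $0$, apply Ekeland's principle [9] to $\psi=d(f(\cdot),y)$ on $(B,d)$. It gives $\bar x\in B$ with $d(x,\bar x)\leqslant4K\psi(x)$ and
$$\psi(\bar x)\leqslant\psi(x')+d(x',\bar x)/(4K)\qquad(x'\in B).\tag{2.1.1}$$
If $x$ and $y$ are small enough, $\bar x$ is interior to $B$.

Suppose $v=y-f(\bar x)\ne0$. There are nonzero restrictions $v_1=v1_S$ of arbitrarily small quasi-norm, and they satisfy $\|v-v_1\|^p=\|v\|^p-\|v_1\|^p$. Take $h$ with $Ah=v_1$ and $\|h\|^p\leqslant K\|v_1\|^p$. When $v_1$ is small, differentiability at $\bar x$ gives
$$\psi(\bar x+h)\leqslant\|v-v_1\|^p+\|h\|^p/(2K)\leqslant\psi(\bar x)-\|v_1\|^p/2.$$
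This contradicts (2.1.1). So $f(\bar x)=y$, and $f$ is metrically regular.

For the second assertion we may write $f=I-g$, with $\|Dg\|^p<1/2$ near $0$. The path $t\mapsto x+(x'-x)1_{[0,t]}$ can be parametrised as a geodesic of $(L_p,d)$. Along it, the $d$-distance of the value of $g$ from $g(x)$ has upper Dini derivatives at most $1/2$. Hence $d(g(x),g(x'))\leqslant d(x,x')/2$ near $0$. Thus $f$ is bi-Lipschitz near $0$, and it is open there by the first assertion. As usual, the inverse is then differentiable with derivative $(Df)^{-1}\circ f^{-1}$, which is continuous by the Neumann series.

(ii) First let $f=I-g$ act in $\ell_p$, with $\|Dg\|^p\leqslant1/4$ near $0$. Every bounded operator $T$ on $\ell_p$ satisfies
$$\|Th\|_1\leqslant\sum_n|h_n|\,\|Te_n\|_1\leqslant\|T\|\,\|h\|_1.$$
By the mean value inequality in $\ell_1$, the map $g$ is $\frac14$-Lipschitz for $\|\cdot\|_1$ on a small open ball $V$ of $\ell_p$ about $0$. So $f$ is injective on $V$.

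Let $a\in V$. For all small $s$, differentiability at $a$ gives $\|g(a+h)-g(a)\|^p\leqslant s^p/2$ whenever $\|h\|\leqslant s$. If $\|y-f(a)\|^p=s^p/2$, the map
$$h\longmapsto y-f(a)+g(a+h)-g(a)$$
therefore sends the closed $\ell_p$-ball of radius $s$ into itself. It is a contraction for $\|\cdot\|_1$, and the ball is complete for that norm by Fatou's lemma. Its fixed point solves $f(a+h)=y$.

Hence $f|_V$ is open, and $\|f^{-1}(y)-a\|^p\leqslant2\|y-f(a)\|^p$ for $y$ near $f(a)$. This pointwise estimate suffices for the differentiability of $f^{-1}$ at $f(a)$, and we conclude as in (i).

For a general $p$-Banach domain, bounded preimages of the unit vectors define a bounded linear right inverse $R$ of $Df(0)$. Then $R\circ(f\circ R)^{-1}$ is a $C^1$ local right inverse of $f$.

In (iii) and (iv) put $b_k=4^{-k}$ and $s_k=b_k/k$. We use the following observation, proved as in Lemma 1.9. Let $\varphi$ be a continuous linear functional, and let $G_k$ be $C^1$ maps which vanish unless $\varphi(x)$ lies in a compact subset of $(b_k/2,3b_k/2)$. If $\sup\|G_k\|=O(s_k)$ and $\|DG_k\|\leqslant1/(2k)$, then $G=\sum G_k$ is $C^1$, with $G(0)=0$ and $DG(0)=0$.

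(iii) Take a functional $\varphi$ with $\|\varphi\|\leqslant1$, and $e$ with $\varphi(e)=1$. Choose $t_k\in(0,b_k/2)$ so small that
$$\delta^{-1}(2t_k\|e\|)\leqslant s_k/k,\qquad(2t_k\|e\|)^p\leqslant s_k^p/2.$$
Let $\psi_k\colon\mathbb R\to[0,1]$ be smooth, supported in $(b_k-t_k,b_k+t_k)$, with $\psi_k(b_k)=1$. Choose $w_k$ with $\|w_k\|=s_k$ and $\|w_k\|_*\leqslant t_k$. If $\|w_k\|_*$ is small enough, Lemma 1.5, with $\tau=s_k$, gives a curve $\gamma_k$ such that $\|(\gamma_k\circ\psi_k)'\|\leqslant1/(2k)$. Put
$$g=\sum_k\gamma_k\circ\psi_k,\qquad f(x)=x-g(\varphi(x)).$$

This is a Graves map with $Df(0)=I$. It is injective, because $t\mapsto t-\varphi(g(t))$ is strictly increasing. Let $x=b_ke$ and $x'=x-w_k+(t_k+\varphi(w_k))e$. Then $\varphi(x')=b_k+t_k$, so $f(x')=x'$, while $f(x)=x-w_k$. As $|\varphi(w_k)|\leqslant\|w_k\|_*\leqslant t_k$, we get
$$\|f(x')-f(x)\|\leqslant2t_k\|e\|,\qquad\|x'-x\|^p\geqslant s_k^p/2.$$
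Thus $\delta$-regularity would give $2^{-1/p}s_k\leqslant Ks_k/k$ for all large $k$, which is false.

(iv) The space $c_0(\ell_p)$ is isomorphic to the space of sequences $x=(x_0,x_1,\dots)$ with $x_0\in\mathbb R$, $x_n\in\ell_p$ for $n\geqslant1$ and $\|x_n\|\to0$, under the supremum quasi-norm. Fix $k$, and a smooth $\psi\colon\mathbb R\to[0,1]$ supported in $(b_k/2,3b_k/2)$ with $\psi(b_k)=1$.

Put $\chi_0\equiv1$, and suppose that $\chi_{n-1}$ has been chosen with bounded derivative. Choose a finitely supported $w_n\in\ell_p$ with $\|w_n\|=s_k$. If $\|w_n\|_*=\|w_n\|_1$ is small enough, Lemma 1.5, with $\tau=s_k$, gives a curve $\gamma_n$ such that
$$H_n(x)=\gamma_n\big(\psi(x_0)\chi_{n-1}(x_{n-1})\big)$$
satisfies $\|DH_n\|\leqslant1/(2k)$. Then let $\chi_n\colon\ell_p\to[0,1]$ be a smooth bump in the finitely many coordinates supporting $w_n$, equal to $1$ at $w_n$ and to $0$ on the ball of radius $s_k/2$ about $0$.

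Put $G_k=(0,H_1,H_2,\dots)$. Since $\|x_n\|\to0$, only finitely many $H_n$ are nonzero near any given point. So $G_k$ is $C^1$, and the observation above applies with $\varphi(x)=x_0$. Let $f=I-\sum G_k$. If $f(x)=(b_k,0,0,\dots)$, then $x_0=b_k$, and by induction $x_n=w_n$ for every $n\geqslant1$. This contradicts $\|x_n\|\to0$. Hence $f$ omits a sequence tending to $0$. ∎

**REMARK.** Theorem 1.3 classifies target spaces, with the domain allowed to vary. We do not classify individual pairs $(X,Y)$, and we do not treat linear metric spaces which are not locally bounded.
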